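# Stochastic Inference of Regular Tree Languages from a Random Fraction of the Brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that stochastic deterministic tree automata can be inferred when most of the structural information is missing. The learner receives the yields of random binary trees, and each bracket is shown independently with a known probability $\beta$. For every fixed $\beta>0$, an automaton that gives each sentence at most one tree is learned in time polynomial in its size, the expected size of its subtrees, and the inverses of the error, the failure probability and the distinguishability of its states. Ambiguous automata are learned at a further cost polynomial in $1/\rho$, where $\rho$ bounds from below, for every state, the probability that a parser knowing the automaton guesses a subtree from its yield. Some power of $1/\rho$ is unavoidable for every $\beta<1$. If different states have disjoint sets of yields and are separated by tests of bounded size, the time is also polynomial in $1/\beta$.

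**Keywords:** grammatical inference, stochastic grammars, tree languages, partial bracketing

## 1. Introduction

Structural descriptions make the inference of context-free grammars much easier, but they are expensive to obtain. Sakakibara (1992) identifies reversible grammars from the skeletons of their derivations. Carrasco, Oncina and Calera-Rubio (2001) identify stochastic deterministic tree automata in the limit by merging subtrees whose contexts are statistically alike. Later methods, based on spectral decompositions (Cohen et al., 2014) or on queries (Fisman, Nitay & Ziv-Ukelson, 2023), also work with complete trees. Without brackets, the known results concern special families, such as unambiguous NTS grammars under several conditions on the distribution (Clark, 2006) or random grammars of uniform depth (Parley, Cagnetta & Wyart, 2026).

Data often lie between these extremes. Pereira and Schabes (1992) adapted inside-outside reestimation to partially bracketed sentences, and experiments show that sparse brackets are useful (Hwa, 1999; Shi et al., 2021). These methods rely on local optimization, and we know of no polynomial guarantee for recovering a tree language from such data. If each bracket survives with probability $\beta$, a subtree with $\ell$ leaves is seen complete with probability $\beta^{\ell-1}$. A state may be reached only by large subtrees, in which case a sample of polynomial size is unlikely to contain any complete example of it.

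In this paper, we prove that any fixed $\beta>0$ is enough for polynomial-time inference of unambiguous automata on binary trees, provided that the states are distinguishable and the expected sizes are bounded. Conditions of these two kinds are already used for string automata (Ron, Singer & Tishby, 1998; Clark & Thollard, 2004). Without distinguishability, even complete trees can encode noisy parities (Kearns et al., 1994). Unambiguity can be relaxed: it suffices that a parser which knows the automaton guesses the subtrees of each state with non-negligible probability.

The algorithm parses substrings with the part of the automaton found so far. It cannot tell whether an individual parse is correct, but it can estimate the statistics of the correct ones. Wrong parses therefore reduce the amount of usable data without contaminating the later merges. The estimator comes from lossy population recovery (Dvir et al., 2012; Moitra & Saks, 2013; Polyanskiy, Suresh & Wu, 2017), where it measures the frequency of one fixed vector. Here it is applied to a different guess in every sentence, so no individual subtree has to be frequent. Growing the automaton by one frequent transition at a time follows Clark and Thollard (2004).

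Sections 2 and 3 contain the definitions. Section 4 describes the algorithm in terms of certain expected counts, and Section 5 obtains those counts from the sample and proves the main theorem. Section 6 treats relative entropy. The example in Section 7 gives the lower bound.

## 2. Trees and brackets

A *tree* over a finite alphabet $V$ is either a letter $a\in V$ or an expression $f(t_1,t_2)$, where $f\in V$ and $t_1,t_2$ are trees. Its *yield* is the string of its leaves, and $|t|$ is their number. When all internal nodes have the same label, the tree is a *skeleton*. Every node covers an interval of the yield.

A *bracket* is an interval of at least two positions together with a label. The internal nodes of $t$ define $|t|-1$ brackets, which together with the yield determine $t$. Two intervals *cross* if they meet and neither contains the other. Two brackets *conflict* if their intervals cross, or if their intervals are equal and their labels differ.

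**Lemma 1.** *Let $B$ be a set of brackets on the yield of $t$. All members of $B$ are brackets of $t$ if and only if no bracket of $t$ conflicts with a member of $B$.*

**Proof:** The brackets of $t$ do not conflict with each other. Conversely, take a member of $B$ that is not a bracket of $t$. Let $I$ be its interval and $x$ the lowest node whose interval contains $I$. If the two intervals are equal, the labels differ. Otherwise $I$ meets both children of $x$ and fails to contain one of them. That child has at least two leaves and crosses $I$. □

An *outline* is a string with a set of brackets. A tree *fits* an outline if it has that yield and contains those brackets. The outline of $t$ *at rate* $h$ is obtained by keeping the yield and, independently, each bracket with probability $h$. If $t$ fits an outline $o$ with $\ell$ letters and $j$ brackets, then $o$ is obtained with probability

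$$b(o)=h^j(1-h)^{\ell-1-j}, \tag{1}$$

which does not depend on $t$. An *example* is the outline at rate $\beta$ of a random tree. Examples are independent and $\beta$ is known.

## 3. Stochastic tree automata

We use the model of Carrasco et al. (2001), restricted to binary trees. An automaton $A=(Q,V,\delta,p,r)$ has a finite set of states $Q$ and a set of *transitions*. A transition $e$ is a letter $a$ or a triple $(f,q_1,q_2)$. It has a single target $\delta(e)\in Q$ and a probability $p(e)>0$, and the probabilities of the transitions with a given target sum to one.

Processing a tree $t$ bottom-up gives its state $\delta(t)$, when this is defined. Let $\pi(t)$ be the product of the probabilities of the transitions used. With $r$ a distribution on $Q$, the probability of $t$ is

$$P(t)=r(\delta(t))\,\pi(t),$$

and it is zero if $\delta(t)$ is undefined. The automaton is *unambiguous* if no two trees of positive probability have the same yield. The skeletons of any grammar in Chomsky normal form are accepted by a deterministic tree automaton (McNaughton, 1967), although determinization may enlarge the grammar and does not preserve every assignment of probabilities.

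Throughout, $|Q|\le n$, and every state occurs with positive probability. We assume that, for each $q$, the restriction of $\pi$ to the trees in state $q$ is a probability distribution whose expected number of leaves is at most $L$.

A random tree then has at most $L$ internal nodes on average. Given the transition at a node, its two subtrees are independent. Counting pairs of leaves by their lowest common ancestor gives

$$\mathbb E|t|\le L,\qquad \mathbb E|t|^2\le L+2L\cdot L^2\le 3L^3. \tag{2}$$

A *context* $C$ is a tree with a hole in place of one leaf. If $s$ is a tree in state $q$, then $P(C[s])=O_q(C)\pi(s)$, where $O_q(C)$ depends only on $q$ and $C$. The expected number of nodes in state $q$ is $c_q=\sum_C O_q(C)$. The expected number of nodes whose subtree is $s$ is its *frequency* $F(s)=c_q\pi(s)$.

For transitions with target $q$, define

$$w(a)=c_q\,p(a),\qquad w(f,q_1,q_2)=\frac{c_q\,p(f,q_1,q_2)}{c_{q_1}c_{q_2}},$$

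and put $v(q)=r(q)/c_q$. If $e_x$ is the transition used at node $x$, cancellation gives

$$F(s)=\prod_{x\in s}w(e_x),\qquad P(s)=F(s)\,v(\delta(s)). \tag{3}$$

We will learn the weights $w$ and $v$. We write $c(e)=c_{\delta(e)}p(e)$ for the expected number of uses of $e$. If $e=(f,q_1,q_2)$, then

$$c(e)=w(e)c_{q_1}c_{q_2},\qquad c(e)\le \min(c_{q_1},c_{q_2}). \tag{4}$$

States are told apart by their surroundings. Place an end marker on each side of the yield. A *fact* about a node $x$ is a statement of one of two kinds:

- a given letter or end marker stands at a given distance to the left or right of the interval of $x$;
- the tree has a given bracket, disjoint from that interval or strictly containing it, whose ends are specified by their distances from it.

A *test* is a finite set of facts, and $x$ *passes* it if they all hold. Its *width* is the largest distance mentioned.

We also need tests that describe arbitrarily large contexts. Explore the tree from $x$, with only $x$ discovered at first. If some discovered internal node other than $x$ has undiscovered children, one step discovers both children of the leftmost such node. Otherwise the step discovers the parent and the sibling of the highest discovered node. If that node is the root, the step discovers the two end markers instead, and the exploration ends.

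The brackets, letters and markers found in the first $j$ steps form a test, called a *view* of $j$ steps. The surroundings of $x$ within the subtree of any ancestor form a view; these are the contexts used by Carrasco et al. (2001). The entire context of $x$ is also a view.

Whether $x$ passes a test $z$ depends only on its context. Let $P(z\mid q)$ be the sum of $O_q(C)/c_q$ over the contexts that pass $z$. In particular, $v(q)=P(z_0\mid q)$, where $z_0$ says that both neighbors of the interval are end markers.

**Lemma 2.** *For every state $q$:*

*(a) if $\delta(s)=q$, the expected number of nodes that have subtree $s$ and pass $z$ is $F(s)P(z\mid q)$;*

*(b) if $z$ has width $\omega\ge1$, then $P(z\mid q)\le 6L^3/(c_q\omega)$;*

*(c) the sum of $P(z\mid q)$ over the views of $j$ steps is at most one.*

**Proof:** Part (a) follows by summing $O_q(C)\pi(s)$ over the contexts that pass $z$.

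A node can pass a test of width $\omega$ only if $|t|\ge\omega$. Hence $c_qP(z\mid q)\le \mathbb E[2|t|\,\mathbf 1_{|t|\ge\omega}]\le 6L^3/\omega$, by (2).

If an interval is cut into two parts, and all three are intervals of nodes of a binary tree, then the parts are the children of the whole. By induction on $j$, a node that passes a view of $j$ steps finds exactly that view in its own first $j$ steps. It therefore passes at most one such view. □

The two remaining parameters are as follows.

**Definition 1.** The automaton is *$(\mu,k)$-distinguishable* if, for any two different states $q,q'$, there is a test $z$ such that $|P(z\mid q)-P(z\mid q')|\ge\mu$ and $z$ is either a view or a set of at most $k$ facts.

**Definition 2.** The automaton is *$\rho$-parsable at rate $h$* if, for every state $q$,

$$\sum_o b(o)\max\{\pi(s):\delta(s)=q,\ s\text{ fits }o\}\ \ge\ \rho,$$

where the maximum of the empty set is zero.

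The sum is the probability that the best guess of a random tree in state $q$, given its outline at rate $h$, is correct. The main case is $h=0$, where the guess is made from the yield alone.

## 4. Inference algorithm

Suppose that $A$ is $(\mu,k)$-distinguishable and $\rho$-parsable at rate $h$. The learner is given $V,n,L,\mu,k,\rho,h$ and an accuracy $0<\varepsilon<1/2$. Put

$$m=|V|(n^2+1),\qquad T=\lceil 2L/\rho\rceil,\qquad \gamma=\frac{\varepsilon}{2m},$$

$$\theta=\frac{\gamma\rho^2}{128\,mT},\qquad \eta=\frac{\varepsilon}{4T},\qquad \xi=\frac{\theta\mu\eta}{100}. \tag{5}$$

Note that $A$ has at most $m$ transitions.

The algorithm maintains a partial automaton $K$ with weights $\hat w$. We will show that, up to the names of its states, $K$ is always a subautomaton of $A$. A *$K$-tree* is a tree that uses only transitions of $K$. Its estimated frequency $\hat F$ is the product of their weights.

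For a state $q$ of $K$ and an outline $o$ with at most $T$ letters, let $\mathrm{best}(q,o)$ be the $K$-tree in state $q$ that fits $o$ and maximizes $\hat F$, if there is one. Ties are broken by a fixed rule. The usual dynamic programming over intervals computes this tree in polynomial time, once nodes that conflict with $o$ are excluded as in Pereira and Schabes (1992).

*Mark* each bracket of the random tree independently with probability $h$. The outline of a node consists of its yield and the marked brackets of its subtree. A node is *recognized as $q$* if its subtree equals $\mathrm{best}(q,o)$, where $o$ is its outline.

A *candidate* is a letter, or a triple $(f,q_1,q_2)$ with $q_1,q_2$ in $K$, that is not yet a transition of $K$. An *instance* of a letter is a leaf with that letter. An instance of $(f,q_1,q_2)$ is a node labeled $f$ whose children are recognized as $q_1$ and $q_2$.

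Let $N(q)$ be the expected number of nodes recognized as $q$, and $N(e)$ the expected number of instances of $e$. Let $N(q,z)$ and $N(e,z)$ count only those nodes that also pass $z$. All these numbers depend on the current $K$.

**Lemma 3.** *Let $K$ be a subautomaton of $A$ and $e$ a candidate. If $e$ is not a transition of $A$, then $N(e)=0$. Otherwise,*

$$N(e,z)=N(e)\,P(z\mid\delta(e)).$$

*Moreover, $N(e)=w(e)$ if $e$ is a letter, and for $e=(f,q_1,q_2)$,*

$$N(e)=w(e)N(q_1)N(q_2),\qquad N(e)\le\min(N(q_1),N(q_2)).$$

**Proof:** An instance of $e$ is a node at which $A$ uses $e$, which gives the first assertion. Being an instance depends only on the marked subtree, so the second follows from Lemma 2(a). The case of a letter is the definition of $w$.

By (1),

$$N(q)=\sum_o b(o)\,F(\mathrm{best}(q,o)).$$

Similarly, $N(e)$ is the sum over $o_1,o_2$ of $b(o_1)b(o_2)F(f(s_1,s_2))$, where $s_i=\mathrm{best}(q_i,o_i)$. By (3), $F(f(s_1,s_2))=w(e)F(s_1)F(s_2)$, so the sum factorizes. The last inequality holds because different instances have different children. □

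These identities are exact however poorly $K$ parses. The quality of $K$ affects only the size of the counts.

In this section we assume that any required count is available as an estimate $\hat N$ with absolute error at most $\xi$. If $N(e)\ge\theta$, the ratio $\hat N(e,z)/\hat N(e)$ then differs from $P(z\mid\delta(e))$ by at most

$$\frac{2\xi}{\theta-\xi}\le\min\Big(\frac{\mu}{20},\frac{\eta}{2}\Big). \tag{6}$$

The procedure `profile`$(e)$ tabulates these ratios for tests of width at most $W=30L^3/(\theta\mu)$. It evaluates all such tests with at most $k$ facts. It evaluates views by increasing number of steps, extending a view only if its ratio is at least $\mu/10$. This pruning is the usual one in population recovery. Every test that is not evaluated receives the value zero.

**Lemma 4.** *If $N(e)\ge\theta$, the profile differs from $P(z\mid\delta(e))$ by at most $\mu/5$ on every test allowed in Definition 1. It uses $(|V|W/\mu)^{O(k+1)}$ estimates.*

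**Proof:** Evaluated tests satisfy (6). Since $c_{\delta(e)}\ge N(e)\ge\theta$, tests wider than $W$ have probability at most $\mu/5$, by Lemma 2(b). A view that is not extended has probability below $\mu/10+\mu/20$, and so do all its extensions.

An extended view has probability at least $\mu/20$. By Lemma 2(c), there are at most $20/\mu$ of them for each number of steps. Within width $W$, a view has $O(W)$ steps and $O(|V|^2W)$ one-step extensions. Finally, there are $O(|V|W^2)$ facts of width at most $W$. □

The algorithm is shown in figure 1. All estimates in one iteration refer to $K$ as it was at the start of that iteration.

```
algorithm infer
input:  estimates N^ of the counts
output: automaton K with weights w^ and v^
begin algorithm
  K = empty automaton
  do ( while some candidate e has N^(e) ≥ 3θ/2 )
     if e is a letter then
        w^(e) = (1 − η/2) N^(e)
     else                                   // e = (f,q1,q2)
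        w^(e) = (1 − η/2) N^(e) / (N^(q1) N^(q2))
     endif
     φ = profile(e)
     if K has a state q with max_z |φ(z) − φ_q(z)| < μ/2 then
        add e to K with target q
     else
        create a state q and store φ_q = φ
        v^(q) = max(0, N^(e,z0)/N^(e) − η/2)
        add e to K with target q
     endif
  end do
end algorithm
```

*Figure 1.* Inference algorithm.

The hypothesis is $\hat P(t)=\hat F(t)\,\hat v(\delta(t))$ for $K$-trees, and $\hat P(t)=0$ for all other trees.

**Theorem 1.** *If all estimates have error at most $\xi$, the algorithm stops after at most $m$ iterations. Its output is a subautomaton of $A$ that contains every transition with $c(e)\ge\gamma$, and*

$$\hat P(t)\le P(t)\ \text{ for all }t,\qquad \sum_t\hat P(t)\ge1-\varepsilon. \tag{7}$$

**Proof:** *Correctness of each iteration.* Suppose that $K$ is a subautomaton of $A$. The selected candidate has $N(e)\ge\theta$, so it is a transition of $A$. By Lemma 4, two profiles of the same state differ by at most $2\mu/5$, while profiles of different states differ by at least $3\mu/5$. Thus $e$ receives the correct target, and $K$ remains a subautomaton. Each iteration adds a transition, so there are at most $m$ iterations.

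By Lemma 3, every count used in $\hat w(e)$ is at least $\theta$, and hence is known with relative error at most $\eta/100$. Together with (6), this gives

$$(1-\eta)w(e)\le\hat w(e)\le w(e),\qquad v(q)-\eta\le\hat v(q)\le v(q).$$

Consequently, every $K$-tree satisfies

$$(1-2\eta|s|)F(s)\le\hat F(s)\le F(s). \tag{8}$$

*No frequent transition is missed.* Consider the final $K$. Every candidate has $N(e)<2\theta$.

Let $\mathrm{opt}(q,o)$ be the tree of $A$ in state $q$ that fits $o$ and has the largest frequency. Ties are broken lexicographically on the preorder listing of the nodes, with their labels and arities. Call a node *easy* if it has at most $T$ leaves and its subtree is optimal for its state and outline.

The descendants of an easy node are easy. Otherwise, replacing the subtree of a descendant by the optimal one would preserve the state and the fit, and would improve either the frequency or the order in a tie. By Definition 2 and Markov's inequality, the expected number of easy nodes in state $q$ is at least

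$$c_q(\rho-L/T)\ge c_q\rho/2.$$

Let $E(q)$ be the expected number of easy nodes in state $q$ whose subtrees are $K$-trees. If $\mathrm{opt}(q,o)$ is a $K$-tree with at most $T$ leaves, then (8) and $2\eta T\le1/2$ give

$$F(\mathrm{best}(q,o))\ge\hat F(\mathrm{best}(q,o))\ge\hat F(\mathrm{opt}(q,o))\ge\tfrac12F(\mathrm{opt}(q,o)).$$

Multiplying by $b(o)$ and summing, we obtain, for every state of $K$,

$$N(q)\ge E(q)/2. \tag{9}$$

Call an easy node a *gap* if its transition is not in $K$ but its proper subtrees are $K$-trees. The transition at a gap is a candidate. By the factorization in Lemma 3 and by (9), the expected number of gaps with transition $e=(f,q_1,q_2)$ is at most

$$w(e)E(q_1)E(q_2)\le4N(e)<8\theta.$$

For a letter, it is at most $N(e)<2\theta$.

Every easy node whose subtree is not a $K$-tree lies at or above a gap. At most $T$ easy nodes lie at or above a given gap, since the number of leaves strictly increases toward the root. Therefore, for every state of $A$,

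$$E(q)\ge c_q\rho/2-8mT\theta=c_q\rho/2-\gamma\rho^2/16.$$

If $c_q\ge\gamma$, this gives $E(q)\ge c_q\rho/4>0$. Such a state belongs to $K$, and $N(q)\ge c_q\rho/8$ by (9).

Now suppose that $e=(f,q_1,q_2)$ has $c(e)\ge\gamma$ and is not in $K$. By (4), the preceding bound applies to $q_1$ and $q_2$. Thus $e$ is a candidate, and

$$N(e)=w(e)N(q_1)N(q_2)\ge c(e)\rho^2/64\ge2\theta,$$

which is a contradiction. The same contradiction arises for a letter, where $N(e)=c(e)$.

*Accuracy.* A random tree fails to be a $K$-tree with probability at most $m\gamma=\varepsilon/2$. For a $K$-tree, (3), (8) and the bounds on $\hat v$ give

$$0\le P(t)-\hat P(t)\le2\eta|t|P(t)+\eta F(t).$$

The sum of all frequencies is the expected number of nodes, which is at most $2L$. The total loss on $K$-trees is therefore at most $4\eta L\le\varepsilon/2$. □

By (7), normalizing $\hat P$ gives a distribution within total variation distance $\varepsilon$ of $P$. This guarantee concerns complete trees, including the brackets that are not shown.

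## 5. Probabilistic inference

It remains to estimate the counts from examples at a rate $\beta>h$. The learner marks each bracket that it receives with probability $h/\beta$, which produces the marks of Section 4. Given the tree and the marks, each unmarked bracket is shown independently with probability

$$\kappa=\frac{\beta-h}{1-h}.$$

Marked brackets are used to parse, and the other shown brackets are used to check the parse. When $h=0$, all shown brackets are used for checking and $\kappa=\beta$.

The next estimator is taken from Polyanskiy et al. (2017), who use the smoothing of Orlitsky, Suresh and Wu (2016). We include its short proof.

**Lemma 5.** *For $0<\zeta<1$ there is an explicit function $g$ on the nonnegative integers such that $g(0)=1$, $|g|\le\zeta^{-2/\kappa}$, and*

$$|\mathbb E\,g(\mathrm{Bin}(i,\kappa))|\le\zeta\qquad\text{for all } i\ge1.$$

**Proof:** Let $J$ be a Poisson variable of mean $\lambda=2\ln(1/\zeta)$, and put

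$$g(j)=\Big(-\frac{1-\kappa}{\kappa}\Big)^j\Pr[J\ge j],$$

with $0^0=1$. Then $|g(j)|\le\mathbb E\,\kappa^{-J}\le e^{\lambda/\kappa}=\zeta^{-2/\kappa}$. For $i\ge1$,

$$\begin{aligned}
\mathbb E\,g(\mathrm{Bin}(i,\kappa))&=(1-\kappa)^i\sum_j(-1)^j\binom ij\Pr[J\ge j]\\
&=(1-\kappa)^i\,\mathbb E\Big[(-1)^J\binom{i-1}{J}\Big]=(1-\kappa)^ie^{-\lambda}\mathcal L_{i-1}(\lambda),
\end{aligned}$$

where $\mathcal L_d(\lambda)=\sum_j\binom dj(-\lambda)^j/j!$ is the Laguerre polynomial. The result follows from the inequality $|\mathcal L_d(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ (Abramowitz & Stegun, 1964, 22.14.12). □

**Lemma 6.** *Fix $K$, a state or candidate $X$, and a test $z$, and put $\zeta=\xi/(4T^2L)$. The count $N(X,z)$ can be estimated within $\xi$, with failure probability at most $\alpha'$, from*

$$\big\lceil 48L^3T^4\zeta^{-4/\kappa}/(\xi^2\alpha')\big\rceil$$

*fresh examples. The time is polynomial in their total length and in the sizes of $K$ and $z$.*

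**Proof:** Let $X=(f,q_1,q_2)$. In an example, consider every pair of adjacent intervals with at most $T$ letters each. Let $o_1,o_2$ consist of their letters and of the marked brackets contained in them. Discard the pair if some $\mathrm{best}(q_i,o_i)$ does not exist. Also discard it if $z$, placed around the union of the intervals, does not fit in the sentence or disagrees with its letters or markers.

Each remaining pair defines a *claim*, which is a set $B$ consisting of

- the brackets of the two best trees;
- the union of the two intervals, labeled $f$;
- the brackets required by $z$.

The claim is *true* if all members of $B$ are brackets of the hidden tree $t$. A binary tree on $\ell$ leaves has exactly $\ell-1$ brackets, so a true claim specifies both subtrees completely. True claims therefore correspond one-to-one to the instances of $X$ that pass $z$. If $X$ is a state or a letter, claims are formed in the same way from single intervals. In all cases there are at most $T^2|t|$ claims.

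Give a claim the score zero if it conflicts with a marked bracket. Otherwise give it the score $g(j)$, rounded to within $\zeta$, where $j$ is the number of shown brackets that conflict with some member of $B$.

Condition on $t$ and the marks, which fixes the claims. A claim in conflict with a marked bracket is false and scores zero. For any other claim, $j$ has distribution $\mathrm{Bin}(i,\kappa)$, where $i$ is the number of conflicting brackets of $t$. By Lemma 1, the claim is true exactly when $i=0$. By Lemma 5, its expected score is within $2\zeta$ of its truth value.

The total score of an example therefore has mean within $2\zeta T^2L=\xi/2$ of $N(X,z)$. By (2), its second moment is at most $12L^3T^4\zeta^{-4/\kappa}$. Chebyshev's inequality, applied to the average over the examples, completes the proof. No independence between claims in the same example is needed. □

We can now state the main result.

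**Theorem 2.** *Let $0\le h<\beta\le1$ and $0<\varepsilon,\alpha<1/2$. Let $A$ be a stochastic deterministic automaton on binary trees with at most $n$ states, each generating at most $L$ leaves on average. Suppose that $A$ is $(\mu,k)$-distinguishable and $\rho$-parsable at rate $h$. Given these parameters and examples at rate $\beta$, with probability at least $1-\alpha$ the algorithm returns a weighted subautomaton of $A$ that satisfies (7), using time and examples bounded by*

$$\left(\frac{n|V|L}{\mu\rho\varepsilon\alpha}\right)^{O\left(k+\frac{1-h}{\beta-h}\right)}.$$

**Proof:** Let $M$ be the base of this power. By (5), the numbers $T$, $W$, $1/\xi$ and $1/\zeta$ are $M^{O(1)}$. As long as the estimates are accurate, Theorem 1 and Lemma 4 bound their number by some $R=M^{O(k+1)}$.

Obtain each estimate from Lemma 6, with fresh examples and $\alpha'=\alpha/(2R)$. All are accurate with probability at least $1-\alpha/2$. The total number of examples is then at most some $S=M^{O(k+1/\kappa)}$. With probability at least $1-\alpha/2$, the first $S$ examples have total length at most $2SL/\alpha$. On both events, Theorem 1 applies and the time bound holds. □

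**Corollary 1.** *Fix $k$ and $\beta>0$. For $(\mu,k)$-distinguishable automata, the time in Theorem 2 is polynomial in $n,|V|,L,1/\mu,1/\varepsilon$ and $1/\alpha$ in each of the following cases:*

*(a) the automaton is unambiguous;*

*(b) every state has some tree $s$ with $\pi(s)$ at least a fixed inverse polynomial in these parameters;*

*(c) $\beta=1$.*

**Proof:** In case (a), two trees in the same state cannot have the same yield, since both could be placed in a context of positive weight. Thus $\rho=1$ at rate zero. In case (b), always guessing $s$ gives $\rho\ge\min_q\max_{\delta(s)=q}\pi(s)$ at rate zero. In case (c), take $h=1-1/(2L)$. Then $\kappa=1$, and a random subtree keeps all its brackets with probability at least $1/2$, so we can take $\rho=1/2$. □

Identification in the limit needs no knowledge of $n$, $L$, $\mu$ or $\rho$.

**Corollary 2.** *Let $A$ have finite expected tree size, and let different states have different distributions of contexts, as in the canonical acceptor of Carrasco et al. (2001). For every $\beta>0$, the states and transitions of $A$ are identified in the limit with probability one.*

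**Proof:** Entire contexts are views, so $A$ is $(\mu,0)$-distinguishable for some $\mu>0$. It is $\rho$-parsable at rate zero for some $\rho>0$, and $L$ can be taken finite.

For $j=3,4,\dots$, run the algorithm with $n=L=j$, $\mu=\rho=\varepsilon=1/j$ and $\alpha=1/j^2$, stopping it if it exceeds its time bound. For large $j$ the assumptions hold, and $\gamma$ is smaller than every $c(e)$. By Theorem 1, a successful run then finds all transitions. By the Borel–Cantelli lemma, only finitely many runs fail. □

The exponent $1/\kappa$ comes from checking a whole subtree. When the yield determines the state, a few brackets are enough, whatever the ambiguity within each state.

**Theorem 3.** *Let $n$ and $L$ be as in Theorem 2. Suppose that trees in different states never have the same yield, and that any two states are separated by at least $\mu$ on some test of at most $k$ facts. Then (7) is achieved with probability at least $1-\alpha$ in time*

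$$\left(\frac{n|V|L}{\beta\mu\varepsilon\alpha}\right)^{O(k+1)}.$$

*No assumption of parsability is needed.*

**Proof:** Use the algorithm with $\rho=1$ in (5), without marks and without views. Say now that a node is recognized as $q$ if its yield has at most $T$ letters and is the yield of some $K$-tree in state $q$. By assumption, such a node is in state $q$. Recognition depends only on the subtree, so the proof of Lemma 3 applies, with $N(q)$ the sum of $F$ over the recognized subtrees.

In the proof of Theorem 1, call every node with at most $T$ leaves easy. Descendants of easy nodes are easy, and the expected number of easy nodes in state $q$ is at least $c_q/2$. Inequality (9) holds because every $K$-tree with at most $T$ leaves is recognized. These are the only properties of easy nodes that the proof uses, apart from their size.

A claim now asserts only the presence of at most $k+3$ brackets: those of the test, that of the node, and those of its children with arbitrary labels. If it asserts $j$ brackets, give it the score $\beta^{-j}$ when all of them are shown, and zero otherwise. This score is unbiased and at most $\beta^{-k-3}$. The proofs of Lemma 6 and Theorem 2 then give the stated bound. □

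In particular, for fixed $k$ these automata are learned in polynomial time at rate $\beta=1/L$, where an example contains at most one bracket on average.

## 6. Relative entropy

The hypothesis may omit rare transitions, so its relative entropy from the target can be infinite. Standard smoothing removes this difficulty. Let $U$ be the tree distribution in which every node has a uniform label and is a leaf with probability $3/4$. Then $U(t)\ge(4|V|)^{-2|t|}$. Put $\tilde P=(1-\varepsilon)\hat P+\varepsilon U$.

Let $D$ be the set of trees with $\hat P(t)<(1-\sqrt\varepsilon)P(t)$. By (7), $P(D)\le\sqrt\varepsilon$. By (2) and the Cauchy–Schwarz inequality, $\mathbb E[|t|\mathbf 1_D]\le(3L^3)^{1/2}\varepsilon^{1/4}$. Using the first term of $\tilde P$ outside $D$ and the second on $D$, we obtain

$$\sum_tP(t)\log\frac{P(t)}{\tilde P(t)}\le\log\frac1{(1-\varepsilon)(1-\sqrt\varepsilon)}+\sqrt\varepsilon\log\frac1\varepsilon+2(3L^3)^{1/2}\varepsilon^{1/4}\log(4|V|).$$

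The total mass of $\tilde P$ is at most one, so normalizing it can only decrease the left side. Hence Theorems 2 and 3 also give any prescribed accuracy in relative entropy, after a polynomial reduction of $\varepsilon$.

## 7. An example

By Corollary 1(c), ambiguity causes no difficulty when all brackets are shown. The following family shows that losing any fixed fraction of them can raise the number of examples from polynomial to exponential. The bound does not depend on computational assumptions.

**Theorem 4.** *Let $0<\beta<1$ and $\ell\ge1$, and put $\beta'=1-(1-\beta)^2$ and $\mu=\sqrt{\beta'}/(2\ell)$. There are two automata on skeletons, with $O(\ell^2)$ states, $O(\ell)$ letters and $L=8\ell+3$, that are $(\mu,1)$-distinguishable and $2^{-\ell}$-parsable at rate zero. Any learner that, for each of them, attains total variation error below $1/2$ with probability at least $2/3$ needs at least*

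$$\tfrac13(\beta')^{-\ell/2}$$

*examples at rate $\beta$.*

**Proof:** *Construction.* Fix $\sigma\in\{0,1\}$. Draw independent uniform bits $x_1,\dots,x_\ell$ and put $s_i=x_1+\dots+x_i$. Given these, draw independent bits $y_i$ with $\Pr[y_i=1]=1/2+\mu s_i$. Let $u=(s_\ell+\sigma)\bmod2$. Let $X_i$ be the skeleton $((a\,a)\,a)$ if $x_i=0$, and $(a\,(a\,a))$ otherwise. Form the sequence of pieces

$$a,\quad X_1,X_1,y_1,y_1,\quad\dots,\quad X_\ell,X_\ell,y_\ell,y_\ell,\quad u,u.$$

Join the pieces from left to right, each new node having the previous tree as its left child and the next piece as its right child. Call these new nodes the *spine*. Index every letter by its position in the sentence.

The state of a node records its interval. Within a piece, it also records the subtree. On the spine, it records the value of the last piece if the second copy is still to come, and the sum of the $x_i$ seen so far. This sum is reduced modulo 2 once $y_\ell$ has been seen, and is dropped once $u$ has been seen.

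These $O(\ell^2)$ states are computed deterministically bottom-up. The probability of the next piece depends only on the current state, so the probability of a tree is a product of transition weights. Multiplying each weight by the total weights of its child states, and dividing by the total weight of its target, gives a stochastic automaton $A_\sigma$.

*Parameters.* States with different intervals are separated by the distance to an end marker. Different pieces on the same interval are separated by one fact about the other copy.

Now consider two spine states on the same interval. If they await different copies, one fact about the next piece separates them. Otherwise their recorded sums differ. Before $y_\ell$, this changes the probability of the next new $y_i$ by at least $\mu$. After $y_\ell$, it changes $u$. Thus $A_\sigma$ is $(\mu,1)$-distinguishable. In each state a yield has at most $2^\ell$ trees, which gives the parsability.

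*Distance between the examples.* Let $H$ be the set of indices $i$ for which the two-letter brackets of both copies of $X_i$ are hidden. Each index belongs to $H$ independently with probability $1-\beta'$, and $H$ is independent of the bits. An example can be generated, without knowing $\sigma$, from $H$, the bits $x_i$ with $i\notin H$, the vector $y$, and $u$.

Let $G_x$ be the law of $y$ given $x$. Condition on $H$ and on the $x_i$ outside $H$, and put $d=|H|$. The total variation distance between the two laws of $(y,u)$ is

$$2^{-d}\,\Big\|\sum_{x_H\in\{0,1\}^H}(-1)^{\sum_{i\in H}x_i}\,G_x\Big\|_1. \tag{10}$$

Extend $G_x$ to $x\in[0,1]^\ell$ by the same formula. It is a product of $\ell$ Bernoulli distributions, each affine in $x$, and each first derivative of a factor has norm at most $2\mu$. Its mixed derivative in the $d$ variables of $H$ is therefore a sum of at most $\ell^d$ terms, each of norm at most $(2\mu)^d$.

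Up to sign, the alternating sum in (10) is the integral of this derivative over a unit cube. Hence (10) is at most $(\mu\ell)^d$. Averaging over $H$, the distance between the laws of one example is at most

$$\big(\beta'+(1-\beta')\sqrt{\beta'}/2\big)^\ell\le(\beta')^{\ell/2},$$

where we used $(1-\beta')/2\le1-\sqrt{\beta'}$.

The tree distributions of $A_0$ and $A_1$ have disjoint supports, so a hypothesis with error below $1/2$ determines $\sigma$. Success with probability $2/3$ requires the laws of the whole sample to be at distance at least $1/3$. With $S$ examples, that distance is at most $S(\beta')^{\ell/2}$. □

For fixed $\beta<1$, all parameters of this family except $1/\rho=2^\ell$ are polynomial in $\ell$. The dependence on $\rho$ in Theorem 2 therefore cannot be removed. Since $\beta'\le2\beta$, the lower bound is at least

$$\tfrac13(1/\rho)^{\frac12\log_2(1/(2\beta))},$$

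so the degree of the polynomial must also grow as $\beta$ tends to zero.

## 8. Conclusions

Complete structural descriptions are not needed for efficient stochastic inference. For deterministic automata on binary trees with distinguishable states and bounded expected sizes, any fixed random fraction of the brackets is enough, provided that the subtrees of each state can be guessed with non-negligible probability. This condition holds for every unambiguous automaton, and it cannot be dropped in general. When yields determine states and bounded tests separate them, one bracket per sentence on average suffices.

Several questions remain open. For fixed $k$ and $h=0$, the best exponent in Theorem 2 lies between constant multiples of $\log(1/\beta)$ and $1/\beta$. We do not know whether all distinguishable unambiguous automata can be learned in time polynomial in $1/\beta$. Finally, the proofs assume that shown brackets are correct and are chosen independently at a uniform rate, so they do not cover systematic or erroneous annotation.
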